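# A Scalar Proof of the Small Phase Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small phase theorem of Chen, Wang, Khong, and Qiu concerns a feedback loop of two stable, real rational, frequency-wise cramped systems whose largest phases sum to less than $\pi$. In this paper, we prove it by applying the open mapping theorem once to a single scalar function. No matrix factorization, multiplier, homotopy, or Nyquist criterion is needed. If its hypotheses are imposed only at finite frequencies, as originally printed, the theorem is false. Our proof covers well-posed loops under a condition at infinity that holds whenever the hypotheses include $\omega=\infty$ or one system is strictly proper. A separate argument determines exactly which well-posed loops satisfy the finite-frequency hypotheses and are nevertheless unstable.

## I. Introduction

A stable single-input single-output (SISO) loop remains stable when it is closed, provided that its Nyquist plot, including the point at infinite frequency, avoids the negative real axis. Since the phases of scalars add, this can be checked from the phases of the two components. For multi-input multi-output (MIMO) linear time-invariant (LTI) systems, even the meaning of phase requires a choice. Early approaches used the polar decomposition [1] and the numerical range [2].

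Chen, Wang, Khong, and Qiu [3] defined phase responses through the numerical range and stated a small phase theorem. Their proof combines a majorization inequality for the eigenvalues of a product and a convexity property of phase bounded matrices, both from [4], with a deformation of the two systems to the identity. They also outlined a proof by integral quadratic constraints [5]. The theorem was extended in [6] to allow poles on the imaginary axis, which we do not consider. Other routes to small phase conditions use multipliers [7], a nonlinear theorem [8], the generalized Nyquist criterion [9], or Davis–Wielandt shells with a homotopy [10].

The shortest earlier route known to us has two steps. First, a classical eigenvector calculation bounds the arguments of the eigenvalues of a product by the numerical ranges of the factors [11, Theorem 1.7.8]; see [12] for its role in this setting. It shows that $\det(I+\tau GH)$ has no zero on the imaginary axis for $0\le\tau\le1$. Second, a homotopy in $\tau$ and the argument principle, or the generalized Nyquist criterion, carry this information into the right half plane.

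In this paper, we remove the second step by doing the eigenvector calculation at a hypothetical unstable pole. The calculation supplies two vectors $x$ and $y$. We hold them fixed and let $s$ vary in
$$f(s)=\big(y^*G(s)y\big)\big(x^*H(s)x\big).$$
At the pole, $f$ is real and nonpositive. By the open mapping theorem, its leftmost real value is taken on the boundary of the half plane, where the phase condition forbids it. Apart from bookkeeping at infinity, this is the entire proof.

The eigenvector calculation is the classical one just cited. Testing a matrix function through its scalar quadratic forms is also familiar, from positive real matrices and from numerical ranges of matrix polynomials [13]. Our contribution is the use of the product $f$, with the vectors frozen at the pole. We have not found this argument in the literature.

One correction to the statement is unavoidable. Theorem 1 of [3] imposes its hypotheses for $\omega\in\mathbb R$, and Example 1 below shows that this is insufficient. Later formulations such as [7, Lemma 2] and [8, Corollary 2] include $\omega=\infty$. Our Theorem 1 contains the theorem of [3] with $\omega=\infty$ included, and also admits strictly proper systems. Our Theorem 2 decides the stability of every well-posed loop that satisfies the printed hypotheses.

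Sections II and III give the definitions. Section IV contains the short proof. Section V proves Theorem 2 and is not needed for Theorem 1. Section VI concludes.

## II. Extreme Phases of a Complex Matrix

Let $\mathcal N=(-\infty,0]$. For $c\in\mathbb C\setminus\mathcal N$, we take $\angle c\in(-\pi,\pi)$. A *negative number* always means a real number less than zero.

The numerical range of $C\in\mathbb C^{m\times m}$ is
$$W(C)=\{x^*Cx:\ x\in\mathbb C^m,\ \|x\|=1\}.$$
The matrix is *cramped* if $0\notin W(C)$. When $W(C)\cap\mathcal N=\emptyset$, its largest and smallest phases are
$$\overline\phi(C)=\max_{x\ne0}\angle x^*Cx,\qquad \underline\phi(C)=\min_{x\ne0}\angle x^*Cx .$$

In [3], the phases $\phi_k$ are introduced through a congruence $C=T^*\operatorname{diag}(e^{j\phi_k})T$, with the $\phi_k$ in an interval of length less than $\pi$. Since $x^*Cx=\sum_k|(Tx)_k|^2e^{j\phi_k}$, the extreme phases are the same. We will not need this congruence.

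## III. Phase Response and Feedback Stability

Let $\Omega=\{s:\operatorname{Re}s\ge0\}\cup\{\infty\}$, a compact subset of the Riemann sphere. Write $\mathcal{RH}_\infty$ for the real rational $m\times m$ matrices with no pole in $\Omega$, and put $G_\infty=G(\infty)$.

We call $G\in\mathcal{RH}_\infty$ *frequency-wise cramped* if
$$W(G(j\omega))\cap\mathcal N=\emptyset\quad\text{for all }\omega\in\mathbb R.$$
This includes the standing convention of [3] that the numerical ranges avoid the negative real axis. For two such systems, the *small phase condition* is
$$\overline\phi(G(j\omega))+\overline\phi(H(j\omega))<\pi\quad\text{for all }\omega\in\mathbb R. \tag{1}$$
Since $G(-j\omega)=\overline{G(j\omega)}$, we have $\underline\phi(G(j\omega))=-\overline\phi(G(-j\omega))$, and likewise for $H$. Thus (1) says that
$$\big|\angle y^*G(j\omega)y+\angle x^*H(j\omega)x\big|<\pi \tag{2}$$
for all $\omega\in\mathbb R$ and all nonzero $x,y\in\mathbb C^m$.

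For $G,H\in\mathcal{RH}_\infty$, the negative feedback loop $G\#H$ is *stable* if the four closed-loop transfer matrices
$$(I+HG)^{-1},\quad (I+HG)^{-1}H,\quad G(I+HG)^{-1},\quad G(I+HG)^{-1}H$$
belong to $\mathcal{RH}_\infty$. By Cramer's rule and $\det(I+HG)=\det(I+GH)$, this holds if and only if $I+G(s)H(s)$ is nonsingular for all $s\in\Omega$. The loop is *well-posed* if this matrix is nonsingular at $s=\infty$. Well-posedness is also assumed in the proof in [3].

**Example 1.** Let
$$G(s)=2\,\frac{1-s}{1+s},\qquad H(s)=1.$$
Then $\angle G(j\omega)=-2\arctan\omega\in(-\pi,\pi)$, so both systems are frequency-wise cramped and (1) holds. However,
$$1+G(s)H(s)=\frac{3-s}{1+s}.$$
The loop is well-posed and has a pole at $s=3$. In the deformation used in [3], this pole enters the right half plane through infinity at $\tau=2/3$.

Some hypothesis at infinity beyond well-posedness is therefore necessary.

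## IV. Small Phase Theorem

The small gain theorem can be proved by looking at the largest modulus of an analytic function. For phase, we look at the leftmost real value. The only analytic fact required is the open mapping theorem: a nonconstant analytic function on a connected open set maps open sets to open sets [14, Chapter 10].

**Lemma 1.** *Let $f$ be a scalar rational function with complex coefficients and no pole in $\Omega$, such that $f(j\omega)\notin\mathcal N$ for all $\omega\in\mathbb R$. If $f(s_0)\in\mathcal N$ at a finite point $s_0\in\Omega$, then $f(\infty)$ is a negative number.*

*Proof.* The function is nonconstant, since $f(0)\notin\mathcal N$. On the nonempty compact set $\{s\in\Omega:f(s)\in\mathcal N\}$, it is real and attains a minimum. By hypothesis, no minimizer has the form $j\omega$. No minimizer lies in the open right half plane either, because the open mapping theorem would give smaller real values nearby. Hence $\infty$ is the only minimizer, and $f(\infty)<f(s_0)\le0$. ∎

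**Theorem 1 (Small phase theorem).** *Let $G,H\in\mathcal{RH}_\infty$ be frequency-wise cramped and satisfy (1). Suppose that $G\#H$ is well-posed and that*
$$ab\ \text{ is not a negative number for any } a\in W(G_\infty),\ b\in W(H_\infty). \tag{3}$$
*Then $G\#H$ is stable.*

*Proof.* Otherwise, $(I+G(s_0)H(s_0))x=0$ for some finite $s_0\in\Omega$ and some $x\ne0$. Put $y=H(s_0)x$. Then $G(s_0)y=-x$, so $y\ne0$. The scalar function
$$f(s)=\big(y^*G(s)y\big)\big(x^*H(s)x\big)$$
satisfies
$$f(s_0)=(-y^*x)(x^*y)=-|x^*y|^2\in\mathcal N, \tag{4}$$
while $f(j\omega)\notin\mathcal N$ for all $\omega\in\mathbb R$ by (2). By Lemma 1, $f(\infty)$ is negative. This contradicts (3). ∎

Both assumptions at infinity are automatic in two common situations.

**Corollary 1.** *Let $G,H\in\mathcal{RH}_\infty$ be frequency-wise cramped and satisfy (1). Then $G\#H$ is stable in each of the following cases:*

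1. *these hypotheses also hold at $\omega=\infty$;*
2. *$G$ or $H$ is strictly proper.*

*Proof.* In the first case, (2) holds at $\omega=\infty$. This gives (3). It also gives well-posedness, since it rules out (4) with $s_0=\infty$. In the second case, all products in (3) vanish and $I+G_\infty H_\infty=I$. ∎

The proof of Theorem 1 uses (2) only to ensure that no product of a point of $W(G(j\omega))$ and a point of $W(H(j\omega))$ lies in $\mathcal N$. It therefore works unchanged under that weaker hypothesis, even if an individual numerical range crosses the negative real axis.

## V. An Exact Condition at Infinite Frequency

We now drop (3) and identify all well-posed exceptions to the statement printed in [3]. The answer is a condition on the high-frequency loop gain, similar in form to the DC loop gain condition for negative imaginary systems [15].

**Theorem 2.** *Let $G,H\in\mathcal{RH}_\infty$ be frequency-wise cramped and satisfy (1), and let $G\#H$ be well-posed. Then $G\#H$ is unstable if and only if both of the following hold:*

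1. *one of $G_\infty$ and $H_\infty$ is symmetric positive definite;*
2. *$G_\infty H_\infty$ has a real eigenvalue less than $-1$.*

### A. Preliminaries

Let $f$ be rational with no pole in $\Omega$ and with $f(j\omega)\notin\mathcal N$ for $\omega\in\mathbb R$. Then $\angle f(j\omega)$ is continuous and has limits $\theta_\pm(f)\in[-\pi,\pi]$ as $\omega\to\pm\infty$. Along the imaginary axis, the argument of $j\omega-c$ increases by $\pi$ if $\operatorname{Re}c<0$ and decreases by $\pi$ if $\operatorname{Re}c>0$. Factoring $f$ gives
$$\theta_-(f)-\theta_+(f)=\pi(r+2z)\ge0, \tag{5}$$
where $r$ is the relative degree and $z$ is the number of zeros in the open right half plane.

We also use the Toeplitz–Hausdorff theorem, which states that $W(C)$ is convex [11, Chapter 1].

**Lemma 2.** *Let $F\in\mathcal{RH}_\infty$ be frequency-wise cramped.*

*(a) If $F_\infty$ is symmetric positive definite, then $F^{-1}\in\mathcal{RH}_\infty$.*

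*(b) If $v$ is a real vector with $v^*F_\infty v<0$, then $\theta_\pm(v^*Fv)=\mp\pi$.*

*(c) If $W(F_\infty)$ contains a negative number, then a vector as in (b) exists, $F_\infty$ is symmetric, and $F^{-1}\notin\mathcal{RH}_\infty$.*

*Proof.* (a) For $x\neq0$, Lemma 1 shows that $x^*F(s)x$ has no zero in $\Omega$. Hence $F(s)$ is nonsingular there.

(b) The function $v^*Fv$ is real rational and negative at infinity, so $\theta_-=-\theta_+\in\{\pi,-\pi\}$. Formula (5) fixes the sign.

(c) The symmetric part of the real matrix $F_\infty$ has a negative eigenvalue. Thus there is a real unit vector $v$ with $a=v^*F_\infty v<0$. By (b), the point $p_\omega=v^*F(j\omega)v$ tends to $a$ from the lower half plane as $\omega\to+\infty$.

Suppose that $F_\infty$ is not symmetric. Then $W(F_\infty)$ contains a nonreal point and its conjugate, so $\operatorname{Im}w^*F_\infty w>0$ for some unit vector $w$. For large $\omega$, the segment from $p_\omega$ to $w^*F(j\omega)w$ crosses the real axis near $a$. By convexity, $W(F(j\omega))$ meets $\mathcal N$, a contradiction.

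Suppose next that $F^{-1}\in\mathcal{RH}_\infty$. For any invertible matrix $C$,
$$u^*C^{-1}u=\overline{w^*Cw},\qquad w=C^{-1}u. \tag{6}$$
Hence $F^{-1}$ is frequency-wise cramped. The real vector $u=F_\infty v$ satisfies $u^*F_\infty^{-1}u=a$. By (b), $u^*F(j\omega)^{-1}u$ tends to $a$ from the lower half plane as $\omega\to+\infty$.

Put $w_\omega=F(j\omega)^{-1}u$, which tends to $v$. By (6), the point $w_\omega^*F(j\omega)w_\omega/\|w_\omega\|^2$ of $W(F(j\omega))$ tends to $a$ from the upper half plane. The segment joining it to $p_\omega$ meets $\mathcal N$ for large $\omega$, again a contradiction. ∎

### B. Proof of Theorem 2

The statement is symmetric in $G$ and $H$, so two cases suffice.

*Case 1: neither $W(G_\infty)$ nor $W(H_\infty)$ contains a negative number.*

Conditions 1 and 2 cannot both hold. Indeed, suppose that $H_\infty$ is symmetric positive definite and $G_\infty H_\infty w=\lambda w$, with $\lambda<0$ and $w\ne0$. Then $v=H_\infty w$ gives $v^*G_\infty v=\lambda w^*H_\infty w<0$, which is excluded. The same argument applies with $G$ and $H$ interchanged.

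It remains to prove stability. If it fails, take $s_0,x,y$ as in the proof of Theorem 1, and put $g=y^*Gy$ and $h=x^*Hx$. By Lemma 1, $g$ and $h$ avoid $\mathcal N$ at all finite points of $\Omega$. Neither is negative at infinity. With principal square roots, $q=\sqrt g\sqrt h$ is therefore continuous on $\Omega$ and analytic in its interior.

By (2), $\operatorname{Re}q(j\omega)>0$ for all $\omega\in\mathbb R$, so $\operatorname{Re}q(\infty)\ge0$. The strong minimum principle for harmonic functions gives $\operatorname{Re}q(s_0)>0$. But (4) gives $q(s_0)^2\in\mathcal N$, so $\operatorname{Re}q(s_0)=0$, a contradiction.

*Case 2: $W(G_\infty)$ contains a negative number.*

By Lemma 2(b) and (c), $G_\infty$ is symmetric and $\theta_\pm(v^*Gv)=\mp\pi$ for some real vector $v$. Fix $x\neq0$ and put $h=x^*Hx$. Letting $\omega\to\pm\infty$ in (2) with $y=v$ gives
$$\theta_+(h)\ge0\ge\theta_-(h).$$
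By (5), $h$ has relative degree zero and $\theta_\pm(h)=0$. Thus $x^*H_\infty x>0$ for every nonzero complex vector $x$. Hence $H_\infty$ is symmetric positive definite, which is condition 1.

By Lemma 2(a), $H^{-1}\in\mathcal{RH}_\infty$. Therefore
$$K=G+H^{-1}=(I+GH)H^{-1}$$
belongs to $\mathcal{RH}_\infty$, and the loop is stable if and only if $K^{-1}\in\mathcal{RH}_\infty$.

For $y\ne0$ and $x=H(j\omega)^{-1}y$, identity (6) gives
$$y^*K(j\omega)y=y^*G(j\omega)y+\overline{x^*H(j\omega)x}.$$
The two summands have arguments in $(-\pi,\pi)$ that differ by less than $\pi$, by (2). Their sum is nonzero and has an argument between the two. So $K$ is frequency-wise cramped.

The matrix $K_\infty$ is symmetric, and it is nonsingular by well-posedness. By Lemma 2(a) and (c), the loop is unstable exactly when $K_\infty$ has a negative eigenvalue. Finally, $K_\infty$ is congruent to $I+H_\infty^{1/2}G_\infty H_\infty^{1/2}$, which is similar to $I+G_\infty H_\infty$. Thus instability is equivalent to condition 2. ∎

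## VI. Conclusion

For stable real rational systems, with the hypotheses including infinite frequency or with one system strictly proper, the small phase theorem follows from the identity (4) and the open mapping theorem for one scalar function. When the hypotheses are imposed only at finite frequencies, a well-posed loop can be unstable, and Theorem 2 identifies these loops from their feedthrough matrices. Systems with poles on the imaginary axis have not been treated here.
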